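# Spirals and chaos in a hybrid FR-DY conjugate gradient algorithm on flat objectives

Claude

*Autonomous unpublished manuscript*

**Abstract:** A backtracking line search cannot lengthen a step. We ask what the hybrid FR-DY method of Abubakar et al., with safeguard parameter $\lambda$ and cap $\bar t$, does when the objective is so flat that its Armijo-type search accepts every unit step. The Armijo constant is assumed to be at most $\lambda^2/4$. First, let $f=\varepsilon F$ with $\varepsilon\to0$, where $F$ has a bounded Lipschitz Hessian. If $\lambda>\bar t$, the iterates follow the gradient flow. If $\lambda<\bar t$ and the initial gradient is not an eigenvector of the Hessian, they follow an explicit curve that keeps the angle $\arccos(\lambda/\bar t)$ with the steepest descent direction. Second, let $f$ be a convex quadratic and let the initial error be an eigenvector with eigenvalue $h\ge\lambda^2$. The logarithm of the effective step length then follows a perturbed tent map, whose two branches are the FR and DY formulas. As $h\to0$, the convergence rate is $(1+o(1))h^{1/3}$ in the worst case and $(\pi^2/6+o(1))/\log(1/h)$ for almost every $h$. The rate of steepest descent is about $h$.

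**Keywords:** hybrid three-term conjugate gradient method; Armijo-type line search; continuous-time limit; tent map; portfolio selection

## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is smooth. A conjugate gradient (CG) method for (1.1) takes steps $x_{k+1}=x_k+s_k$ with $s_k=\alpha_kd_k$. We write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$.

Abubakar et al. [1] combined the Fletcher-Reeves (FR) and Dai-Yuan (DY) parameters in a three-term method called HTT. They showed that its directions satisfy $g_k^Td_k\le-\frac34\|g_k\|^2$ and $\|d_k\|\le C\|g_k\|$. They also proved global convergence under the Wolfe conditions and under the backtracking search of Grippo and Lucidi [9], and they applied the method to portfolio variances with Hessian entries of order $10^{-3}$.

On such flat objectives, a backtracking search with a small enough constant accepts the unit step. Steepest descent then needs about $1/h$ iterations per digit, where $h$ is the curvature. The two inequalities above cannot guarantee more, since steepest descent satisfies them too. Does HTT simply behave like steepest descent here?

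Earlier work does not settle this. Dai [5] studied the convergence of CG methods with constant steps. Chan–Renous-Legoubin and Royer [3] bounded the complexity of restarted CG under an Armijo search, and Das Gupta et al. [6] gave worst-case rates under exact search. Su et al. [18] found the continuous-time limit of Nesterov's method. Kovachki and Stuart [13] showed that methods with fixed momentum tend to a rescaled gradient flow. Powell [16] observed that FR with exact search can keep an angle near $90^\circ$ with the gradient on a planar quadratic, the angle being inherited from the initial direction. Chaos has been observed in fast gradient methods by van den Doel and Ascher [8], and analyzed for large steps by Chen et al. [4].

We show that HTT departs from steepest descent in two ways.

- As the curvature tends to zero with $\lambda<\bar t$ fixed, the direction generically leaves the negative gradient and locks at an attracting angle. For the values of $\lambda$ and $\bar t$ in [1], this angle is $88.1^\circ$. Theorem 2.4 identifies the limit curve in every dimension, without convexity.
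- Along an eigenvector of a quadratic with eigenvalue $h\ge\lambda^2$, the method lengthens its own steps chaotically. Theorem 2.8 gives the worst-case and almost-everywhere rates as $h\to0$, with sharp constants.

To our knowledge, neither a constant-angle limit flow nor these rates have been obtained for a CG method. Section 2 contains the results and proofs, and Section 3 relates them to portfolio selection.

## 2. Algorithm and theoretical results

We use the HTT formulas in the form required by Remark 2.1 and Lemmas 2.3 and 2.7 of [1]. Thus $d_0=-g_0$ and, for $k\ge1$,

$$d_k=-(1-t_kv_k)g_k+(1+v_k)\frac{\|g_k\|^2}{w_k}d_{k-1},\qquad v_k=-\frac{g_k^Td_{k-1}}{w_k},\tag{2.1}$$

$$w_k=\max\{\lambda\|d_{k-1}\|\|g_k\|,\ d_{k-1}^Ty_{k-1},\ \|g_{k-1}\|^2\},$$

$$t_k=\min\Big\{\bar t,\ \max\Big\{0,\ \frac{g_k^T(y_{k-1}-s_{k-1})}{\|g_k\|^2}\Big\}\Big\}.$$

The three entries of $w_k$ are the safeguard, the DY denominator and the FR denominator. The step size $\alpha_k$ is the largest of $1,\rho,\rho^2,\dots$, with $0<\rho<1$, such that

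$$f(x_k+\alpha_kd_k)\le f(x_k)-\vartheta\alpha_k^2\|d_k\|^2.\tag{2.2}$$

Throughout, $\lambda$ and $t:=\bar t$ lie in $(0,1)$, and $0<\vartheta\le\lambda^2/4$. Put

$$P(v)=1+(1-t)v+v^2,\qquad c_k=-g_k^Td_k/\|g_k\|^2.$$

By (2.1), $c_k=P(v_k)$ whenever $t_k=t$.

### 2.1. Curvature far below the safeguard

**Assumption 2.1.** $f=\varepsilon F$, where $F\in C^2(\mathbb R^n)$ has a bounded and Lipschitz Hessian $H$, and $\nabla F(x_0)\ne0$.

In this subsection $\varepsilon$ is small, and constants may depend on $F,x_0,\lambda,t$ but not on $\varepsilon$ or $k$. Let

$$u(x)=-\frac{\nabla F(x)}{\|\nabla F(x)\|},\qquad u_k=u(x_k),\qquad \Pi_k=I-u_ku_k^T.$$

Write $D_k=d_k/\|g_k\|=c_k(u_k+\xi_k)$ with $\xi_k\perp u_k$. Define $\theta_k=\angle(u_k,d_k)$, $\phi_k=\angle(u_k,d_{k-1})$ and $m_k=\|g_k\|\|d_{k-1}\|/w_k$. Then $\|\xi_k\|=\tan\theta_k$, $m_k\le1/\lambda$ and $v_k=m_k\cos\phi_k$.

**Lemma 2.2.** *Under Assumption 2.1, all $k\ge0$ satisfy $g_k\neq0$, $\alpha_k=1$ and $1\le c_k\le\|D_k\|\le C$. For $k\ge1$ we have $t_k=t$, $v_k>0$,*

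$$\|g_k\|/\|g_{k-1}\|=1+O(\varepsilon),\qquad u_k-u_{k-1}=O(\varepsilon),\qquad\phi_k=\theta_{k-1}+O(\varepsilon),\tag{2.3}$$

$$\xi_k=\frac{v_k(1+v_k)}{P(v_k)}\,\frac{\Pi_k(u_{k-1}+\xi_{k-1})}{u_k^T(u_{k-1}+\xi_{k-1})}.\tag{2.4}$$

*Moreover, $m_k=1/\lambda$ for all $k\ge k_0$, where $k_0$ depends only on $\lambda$.*

*Proof.* We show by induction that $c_k\ge1$ and $\|D_k\|^2\le\frac{13}4\lambda^{-2}c_k$. This is clear for $k=0$. It bounds $\|D_k\|$, because $c_k\le\|D_k\|$.

Assume it for $k-1$. Then

$$f(x_{k-1}+d_{k-1})-f(x_{k-1})\le-\Big(\tfrac4{13}\lambda^2-O(\varepsilon)\Big)\|d_{k-1}\|^2,$$

so $\alpha_{k-1}=1$. Hence $\|y_{k-1}\|=O(\varepsilon)\|g_{k-1}\|$, which gives $g_k\ne0$ and (2.3). Both $-g_k^Td_{k-1}$ and $g_k^T(y_{k-1}-s_{k-1})$ equal $(c_{k-1}+O(\varepsilon))\|g_k\|^2$. Therefore $v_k>0$ and $t_k=t$.

Now (2.1) gives (2.4), $c_k=P(v_k)\ge1$, and

$$\|D_k\|^2=P(v_k)^2+(1+v_k)^2(m_k^2-v_k^2).$$

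Since $(1+v)^2\le2P(v)$,

$$\|D_k\|^2/c_k\le1+v_k-v_k^2+2m_k^2\le\tfrac{13}4\lambda^{-2}.$$

This closes the induction.

The formula for $\|D_k\|^2$ also gives $\|D_k\|^2\ge1+m_k^2$. As $d_k^Ty_k=O(\varepsilon)\|g_k\|^2$, we have $m_{k+1}=\min\{1/\lambda,(1+O(\varepsilon))\|D_k\|\}$. Thus $m_{k+1}^2\ge\min\{\lambda^{-2},m_k^2+\frac12\}$, which proves the last claim. ∎

For $k\ge k_0$ we have $v_k=\cos\phi_k/\lambda$. Since $P(v)=v(1+v)+1-tv$, (2.4) yields $\theta_k=\Theta(\phi_k)$, where

$$\cot\Theta(\phi)=\frac{z+a(z)}{\sin\phi},\qquad z=\cos\phi,\qquad a(z)=\frac{\lambda t}{\lambda+z}\Big(\frac\lambda t-z\Big).\tag{2.5}$$

The map $\Theta$ is smooth on $[0,\pi/2]$, with $\Theta(0)=0$.

**Lemma 2.3.** *There is $q\in(0,1)$ with the following properties.*

*(a) If $\lambda>t$, then $\Theta(\phi)\le q\phi$ on $[0,\pi/2]$.*

*(b) If $\lambda<t$ and $\phi_*=\arccos(\lambda/t)$, then $\Theta(\phi)$ lies between $\phi$ and $\phi_*$. Moreover, $\Theta(\phi)\ge\phi/q$ on $[0,\phi_*/2]$, and $|\Theta(\phi)-\phi_*|\le q|\phi-\phi_*|$ on $[\phi_*/2,\pi/2]$.*

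*Proof.* Since $0<\lambda t/(\lambda+z)<1$, the number $z+a(z)$ lies strictly between $z$ and $\lambda/t$ unless these are equal. Also $\Theta'(0)=1/(1+a(1))$.

In case (a), $a>0$. So $\Theta(\phi)<\phi$ for $\phi>0$, and $\Theta'(0)<1$.

In case (b), (2.5) shows that $\cot\Theta(\phi)$ lies strictly between $\cot\phi$ and $\cot\phi_*$ for $\phi\ne0,\phi_*$. Furthermore,

$$\Theta'(0)>1,\qquad\Theta'(\phi_*)=1-\frac{t^2\sin^2\phi_*}{1+t}\in(0,1).$$

In both cases compactness gives $q$. ∎

For $\lambda<t$, put $\tau=\tan\phi_*$ and $c_*=P(1/t)=(1+t)/t^2$. Consider the system

$$X'=c_*\|\nabla F(X)\|\,\zeta,\qquad \nu'=c_*\big[(\nu^TH\zeta)u+\tau^{-1}QH\zeta\big],\tag{2.6}$$

where $u=u(X)$, $H=H(X)$, $\zeta=u+\tau\nu$ and $Q=I-uu^T-\nu\nu^T$.

Along a solution, $u'=-c_*(I-uu^T)H\zeta$. The field is therefore tangent to the manifold $\{\|\nu\|=1,\ \nu\perp u\}$. It is locally Lipschitz where $\nabla F\ne0$, and $(\log\|\nabla F(X)\|)'$ is bounded on the manifold. So solutions starting there exist for all time.

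**Theorem 2.4.** *Let Assumption 2.1 hold, and suppose that one of the following cases applies.*

*(a) $\lambda>t$. Put $\phi_*=0$ and $c_*=P(1/\lambda)$, and let $X'=-c_*\nabla F(X)$ with $X(0)=x_0$.*

*(b) $\lambda<t$ and $b:=\Pi_0H(x_0)u_0\ne0$. Put $\phi_*=\arccos(\lambda/t)$ and $c_*=(1+t)/t^2$, and let $X$ solve (2.6) with $X(0)=x_0$, $\nu(0)=b/\|b\|$.*

*Then there is $k_1=O(\log(1/\varepsilon))$ such that*

$$\theta_k=\phi_*+O(\varepsilon),\qquad c_k=c_*+O(\varepsilon)\qquad\text{for all }k\ge k_1.\tag{2.7}$$

*For each fixed $S>0$,*

$$\max_{k\le S/\varepsilon}\|x_k-X(k\varepsilon)\|=O(\varepsilon\log(1/\varepsilon)).$$

*Proof.* (a) By (2.4), $\tan\theta_k\le2\tan\phi_k$. Since $\theta_0=0$, (2.3) gives $\theta_k=O(\varepsilon)$ for $k\le k_0$. Afterwards $\theta_k\le q(\theta_{k-1}+C\varepsilon)$. This proves (2.7). The iteration is then Euler's scheme for $X$ with local error $O(\varepsilon^2)$, and the discrete Gronwall inequality gives the last estimate.

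(b) For $k\le S/\varepsilon$, (2.3) keeps $\|\nabla F(x_k)\|$ between positive constants. Hence $x_k=x_0+O(k\varepsilon)$, and Taylor's formula gives

$$u_{k+1}-u_k=-\varepsilon c_k\Pi_kH(x_k)(u_k+\xi_k)+O(\varepsilon^2).\tag{2.8}$$

*Leaving the gradient.* Let $1\le k\le\varepsilon^{-1/2}$. From (2.8) and $\Pi_ku_{k-1}=-\Pi_k(u_k-u_{k-1})$ we obtain

$$\Pi_k(u_{k-1}+\xi_{k-1})=\big[\xi_{k-1}+O(\varepsilon\|\xi_{k-1}\|)\big]+\big[\varepsilon c_{k-1}b+O(k\varepsilon^2)\big].$$

By (2.4), $\xi_k$ is a positive multiple of this vector. Start from $\xi_0=0$ and use the convexity of narrow circular cones. By induction, for a suitable $C_1$, both brackets lie in the cone of half-angle $C_1k\varepsilon$ around $b$. Hence

$$\angle(\xi_k,b)\le C_1k\varepsilon.\tag{2.9}$$

The brackets form an acute angle, so their sum is at least as long as either of them. The denominator in (2.4) is $1+O(\varepsilon)$, and it follows that

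$$\phi_k\ge\max\{(1-C\varepsilon)\theta_{k-1},\ \varepsilon/C\}.$$

By Lemma 2.3, from $k_0$ on the angle $\phi_k$ grows geometrically while it is below $\phi_*/2$. It therefore reaches $\phi_*/2$ within $O(\log(1/\varepsilon))$ steps.

*Locking.* From then on, Lemma 2.3 and (2.3) keep $\phi_k\ge\phi_*/2$ and give

$$|\phi_{k+1}-\phi_*|\le q|\phi_k-\phi_*|+C\varepsilon.$$

After another $O(\log(1/\varepsilon))$ steps, $\phi_k=\phi_*+O(\varepsilon)$ and $v_k=1/t+O(\varepsilon)$ hold permanently. This proves (2.7).

*The slow motion.* For $k_1\le k\le S/\varepsilon$, put $\nu_k=\xi_k/\|\xi_k\|$ and $\Delta=u_{k+1}-u_k$. Up to $O(\varepsilon^2)$,

$$\Pi_{k+1}u_k=-\Delta,\qquad \Pi_{k+1}\nu_k=\nu_k-(\nu_k^T\Delta)u_k.$$

Inserting these in (2.4) and normalizing gives

$$\nu_{k+1}=\nu_k-(\nu_k^T\Delta)u_k-\tau^{-1}(I-\nu_k\nu_k^T)\Delta+O(\varepsilon^2).$$

By (2.7) and (2.8), $(x_k,\nu_k)$ follows Euler's scheme for (2.6) with local error $O(\varepsilon^2)$. By (2.9), its error at $k_1$ is $O(k_1\varepsilon)$. The discrete Gronwall inequality finishes the proof. ∎

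**Remark 2.5.** System (2.6) gives $\zeta'=c_*(\nu^TH\zeta)(\tau u-\nu)$. So the limit curve crosses all level surfaces at the same angle, and its acceleration lies in the span of its velocity and the gradient. At $\phi_*=\pi/2$, these properties would describe the geodesics of a level surface.

**Corollary 2.6.** *In the setting of Theorem 2.4, suppose that $\mu I\preceq H\preceq LI$ with $\mu>0$, and let $f_*=\min f$.*

*(a) For $k\ge k_1$,*

$$1-2\varepsilon c_*L-O(\varepsilon^2)\le\frac{f(x_{k+1})-f_*}{f(x_k)-f_*}\le1-2\varepsilon c_*\mu+O(\varepsilon^2).$$

*(b) Let $n=2$ and $F(x)=\frac12x^TAx$, where $A$ has eigenvalues $\mu<L$. Suppose that $x_0$ is not an eigenvector and $\lambda/t<2\sqrt{\mu L}/(\mu+L)$. Then all limit points of $-k^{-1}\log\|x_k\|$ equal $\varepsilon c_*(\mu+L)/2+O(\varepsilon^2)$.*

*Proof.* By (2.7), $f(x_k)-f(x_{k+1})=(c_*+O(\varepsilon))\|g_k\|^2$. Since $2\varepsilon\mu\le\|g_k\|^2/(f(x_k)-f_*)\le2\varepsilon L$, (a) follows.

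For (b), (2.3) and (2.4) give $\nu_{k+1}-\nu_k=O(\varepsilon)$ for all $k\ge k_1$. So $\nu_k=Ju_k$ for one fixed quarter turn $J$, and

$$x_{k+1}=(I-\varepsilon c_*B)x_k+O(\varepsilon^2\|x_k\|),\qquad B=(I+\tau J)A.$$

The matrix $B$ has trace $\mu+L$ and determinant $(t/\lambda)^2\mu L$. Its eigenvalues are therefore nonreal, with real part $(\mu+L)/2$. In a norm that makes $B$ a rotation-dilation, each step multiplies the norm of $x_k$ by $1-\varepsilon c_*(\mu+L)/2+O(\varepsilon^2)$. ∎

In (b) the mean eigenvalue replaces the smallest one, an effect known for diffusions with a skew drift [11]. The rotation nevertheless has a cost. The values $\lambda=0.01$ and $t=0.3$ of [1] give $c_*\approx14.4$, whereas any $t<\lambda=0.01$ gives $c_*>10^4$. By (a), the second choice is faster for small $\varepsilon$ whenever $b\neq0$ and $L/\mu<690$.

### 2.2. Curvature above the safeguard

**Assumption 2.7.** $f(x)=\frac12x^TAx$ with $A\succ0$, and $x_0$ is an eigenvector of $A$ with eigenvalue $h\in[\lambda^2,\frac14]$.

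For $n=1$ the eigenvector condition holds at every $x_0\ne0$. We claim that $\alpha_k=1$, $d_k=-c_kg_k$, $1\le c_k<1/h$ and

$$x_{k+1}=(1-hc_k)x_k,\qquad c_{k+1}=P\Big(\frac{c_k(1-hc_k)}{\max\{1,hc_k^2\}}\Big),\qquad c_0=1.\tag{2.10}$$

Indeed, suppose that $d_k=-cg_k$ with $1\le c<1/h$. The unit step lowers $f$ by at least $\frac c2\|g_k\|^2$, and $\vartheta c\le\frac14$, so (2.2) holds. Since $\lambda c\le\sqrt h\,c\le\max\{1,hc^2\}$, we get $w_{k+1}=\max\{1,hc^2\}\|g_k\|^2$. The quotient in the definition of $t_{k+1}$ equals $(1-h)c/(1-hc)\ge1$, so $t_{k+1}=t$. Finally $0<v_{k+1}\le h^{-1/2}-1$ and $P(v)<(1+v)^2$ for $v>0$, so $1\le c_{k+1}<1/h$.

The recursion (2.10) does not involve $\lambda$. Let $\underline r(h)$ and $\overline r(h)$ be the lower and upper limits of $-N^{-1}\log(\|x_N\|/\|x_0\|)$ as $N\to\infty$. For steepest descent with the same search, both equal $-\log(1-h)$.

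**Theorem 2.8.** *Fix $t$, and let $h\to0$ with Assumption 2.7 in force (so that $\lambda\le\sqrt h$).*

*(a) We have $\underline r(h)\ge h^{1/3}-O(h^{2/3})$. There are arbitrarily small $h$ with $\underline r(h)=\overline r(h)=h^{1/3}+O(h^{2/3})$.*

*(b) Outside a Lebesgue null set of values of $h$, both $\underline r(h)$ and $\overline r(h)$ equal*

$$\frac{\pi^2/6+o(1)}{\log(1/h)}.$$

From now on $\Lambda=\log(1/h)$ is large, and constants depend only on $t$. With $\ell_k=\log c_k$, (2.10) reads $\ell_{k+1}=T(\ell_k)$, $\ell_0=0$, where

$$T(\ell)=T_\Lambda(\ell)=\begin{cases}\log P\big(e^\ell(1-e^{\ell-\Lambda})\big),&\ell\in I_0=[0,\Lambda/2]\quad\text{(FR)},\\ \log P\big(e^{\Lambda-\ell}-1\big),&\ell\in I_1=[\Lambda/2,\Lambda]\quad\text{(DY)}.\end{cases}$$

This map is continuous, increasing on $I_0$ and decreasing on $I_1$. Its maximum is $\ell_{\max}=\Lambda-o(1)<\Lambda$. Also $T(0)<\log3$ and $T(\Lambda)=0$.

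Put $\delta=\min\{\ell,\Lambda-\ell\}$. Direct calculation on each branch gives

$$T=2\delta+O(e^{-\delta}),\qquad|T'|=2+O(e^{-\delta}),\qquad T''=O(e^{-\delta}),\qquad|T'|\ge1/C.\tag{2.11}$$

So, after division by $\Lambda$, the map tends to the tent map $s\mapsto2\min\{s,1-s\}$. Furthermore $\partial_\Lambda T=\eta T'$, where $\eta=-1$ on $I_1$ and $\eta=O(e^{-\Lambda/2})$ on $I_0$. From $P(v)\ge\max\{2v,v^2\}$ we get

$$T(\ell)\ge\max\{\ell+\tfrac12,\ 2\ell-\tfrac14\}\qquad\text{on }I_0.\tag{2.12}$$

*Proof of Theorem 2.8(a).* Put $\omega=e^{\ell-\Lambda}$ and $V(\ell)=\ell/3+2\min\{\ell,5\}$. We claim that

$$1+V(\ell)-V(T\ell)\le(h^{-1/3}+C)\,\omega.\tag{2.13}$$

On $I_0$ the left side is nonpositive by (2.12), as one sees by treating $\ell<4$ and $\ell\ge4$ separately. On $I_1$ we have $e^{-\delta}=\omega$, and (2.11) gives

$$1+\frac{\ell-T\ell}3=1+\log(h^{-1/3}\omega)+O(\omega)\le h^{-1/3}\omega+O(\omega).$$

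The second term of $V$ contributes at most $10$. It contributes only if $T\ell<5$, and then $\omega\ge1/C$. This proves (2.13). Summing it along the orbit and using $-\log(1-\omega)\ge\omega$ yields

$$\|x_N\|\le\|x_0\|\exp\Big(-\frac{N-\Lambda/3-10}{h^{-1/3}+C}\Big),$$

which gives the lower bound.

The map $T$ has a unique fixed point $\ell_\dagger\in I_1$. It is continuous in $\Lambda$, and $\ell_\dagger=2\Lambda/3+O(h^{1/3})$ by (2.11). Fix a large $\Lambda_1$. For this parameter the orbit of $0$ enters $I_1$ by (2.12). Since $T$ decreases there, some $k$ satisfies $\ell_k\ge\ell_\dagger$.

For this fixed $k$, the function $\ell_k(\Lambda)$ is continuous and remains bounded as $\Lambda\to\infty$. Hence $\ell_k=\ell_\dagger$ for some $\Lambda\ge\Lambda_1$. The rate at that parameter is $-\log(1-e^{\ell_\dagger-\Lambda})=h^{1/3}+O(h^{2/3})$. ∎

For (b), we use two published facts. They concern an interval map with finitely many monotone branches, each $C^2$ up to its endpoints, for which some iterate is uniformly expanding.

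- **(E)** A nonatomic ergodic invariant probability measure $m$ has entropy at most $\int\log|T'|\,dm$ [10]. Equality implies that $m$ is absolutely continuous ([15]; [7, Theorems 5 and 7 of the arXiv version]).
- **(BV)** Every invariant probability density has bounded variation [14].

The starting point $\ell_0=0$ is fixed, so we need a statement about typical parameters. Schnellmann [17] proves such statements when $\inf|T'|>1$, whereas here $|T'(\Lambda)|=1-t$. We borrow his comparison of parameter and phase derivatives. We combine it with Barron's coding inequality [2] and an entropy argument of the kind used in [12].

An *itinerary* of an orbit is a sequence $\sigma_k\in\{0,1\}$ with $\ell_k\in I_{\sigma_k}$.

**Lemma 2.9.** *Let $|\Lambda-\Lambda'|\le1$, and let finite orbits $(\ell_k)$ of $T_\Lambda$ and $(\ell_k')$ of $T_{\Lambda'}$ share an itinerary. Let $a_k$ be the slope of branch $\sigma_k$ at any point of the segment joining $(\ell_k,\Lambda)$ to $(\ell_k',\Lambda')$.*

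*(i) Over a run of $r$ zeros, the product of the $|a_k|$ lies between $2^r/C$ and $C2^r$.*

*(ii) If $i<i'$ are successive indices with symbol $1$, then $|a_i\cdots a_{i'-1}|\ge(3/2)^{i'-i}$.*

*(iii) Any $r$ consecutive slopes have a product of modulus at least $(3/2)^r/C$.*

*Proof.* After $j$ steps within a run of zeros, $\delta\ge j/2$ on both orbits by (2.12). The same holds on the segment, because $\delta$ is linear on each branch. So (2.11) gives (i).

By (i) and $|T'|\ge1/C$, (ii) holds when $i'-i$ exceeds some constant $j_0$. If $i'-i\le j_0$, then $\ell_{i'}\ge\Lambda/2$ and $T\le2\delta+C$ force $\delta\ge2^{-j_0-1}\Lambda-C$ at the indices $i,\dots,i'-1$. This holds on both orbits, so each of these slopes exceeds $3/2$ in modulus.

For (iii), split the word into an initial run of zeros, blocks as in (ii), and a final block $10\cdots0$. ∎

**Lemma 2.10.** *For almost every large $\Lambda$, every weak limit of the empirical measures of the orbit of $0$ is an absolutely continuous invariant probability measure.*

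*Proof.* Let $K$ be a compact interval of length one consisting of large parameters. Give the turning point the symbol $0$. Let $K_N(\Lambda)$ be the set of parameters in $K$ whose orbit of $0$ has the same first $N$ symbols as for $\Lambda$. We first show that, for large $N$,

$$|K_N(\Lambda)|\le C_K\prod_{k<N}|T'(\ell_k)|^{-1},\tag{2.14}$$

where $|\cdot|$ denotes Lebesgue measure and $C_K$ may depend on $K$.

Take $\Lambda'\in K_N(\Lambda)$, and put $\Delta=\Lambda'-\Lambda$ and $\Delta_k=\ell_k'-\ell_k$. The mean value theorem gives $\Delta_{k+1}=a_k(\Delta_k+\eta_k\Delta)$, with $a_k$ as in Lemma 2.9 and $\eta_k$ a value of $\eta$ on the same branch. Writing $B_k=a_0\cdots a_{k-1}$, we obtain

$$\Delta_k=B_k\,\Delta\sum_{i<k}\frac{\eta_i}{B_i}.$$

The first index $i_0$ with symbol $1$ satisfies $2^{i_0}\le C\Lambda$ by (2.12), so $|B_{i_0}|\le C\Lambda$ by (i). The terms with symbol $1$ alternate in sign, and by (ii) each is at most $2/3$ of the preceding one in modulus. For $k>i_0$ their sum therefore has modulus at least $1/(C\Lambda)$. By (iii), the other terms total $O(e^{-\Lambda/2})$.

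Since $|\Delta_N|\le\Lambda+1$, we get $|\Delta|\le C_K/|B_N|$. By (iii) again, $|\Delta|+|\Delta_k|\le C_K(2/3)^{N-k}$. The function $\log|T'|$ is Lipschitz in $(\ell,\Lambda)$ on each branch, so $|B_N|\ge C_K^{-1}\prod_{k<N}|T'(\ell_k)|$. This proves (2.14).

Let $M$ be a probability measure on $\{0,1\}^{\mathbb N}$. Summing over words shows that the parameters with

$$|K_N(\Lambda)|<N^{-2}M[\sigma_0\cdots\sigma_{N-1}]$$

form a set of measure at most $N^{-2}$. By the Borel–Cantelli lemma and (2.14), almost every $\Lambda$ satisfies, for all large $N$,

$$-\log M[\sigma_0\cdots\sigma_{N-1}]\ge\sum_{k<N}\log|T'(\ell_k)|-2\log N-\log C_K.\tag{2.15}$$

We impose this simultaneously for the countably many Markov measures of finite order with uniform initial law and positive rational transition probabilities.

Fix such a $\Lambda$, and let $\Sigma$ be the compact shift space of all itineraries. By (iii), an itinerary determines its initial point, and it does so continuously. Hence $\log|T'|$, evaluated on branch $\sigma_0$, is continuous on $\Sigma$.

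Any weak limit in the statement is the projection of an invariant measure $\hat m$ on $\Sigma$ that is a limit of empirical measures. Divide (2.15) by $N$ and pass to this limit. The infimum of the left side over the measures $M$ of order $r$ is the conditional entropy, under $\hat m$, of $\sigma_r$ given $\sigma_0,\dots,\sigma_{r-1}$. Letting $r\to\infty$ gives

$$\operatorname{Ent}(\hat m)\ge\int\log|T'|\,d\hat m.\tag{2.16}$$

Now consider an ergodic component of $\hat m$. If its projection is nonatomic, the two are isomorphic, because only countably many points have several itineraries. In that case (E) applies.

Otherwise the projection lies on a periodic orbit. A symbol is then ambiguous only at the turning point, which is not fixed. So the entropy is at most $\frac12\log2$, while the integral of $\log|T'|$ is at least $\log\frac32>\frac12\log2$ by (iii).

Consequently, (2.16) forces almost every component to have a nonatomic projection with equality in (E). The projection of $\hat m$ is therefore absolutely continuous. ∎

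**Lemma 2.11.** *Every invariant probability density $p$ of $T_\Lambda$ satisfies $p\le C/\Lambda$. As $\Lambda\to\infty$, $\Lambda p(\Lambda-y)\to1$, uniformly in $p$ and essentially uniformly for $y$ in compact subsets of $(0,\infty)$.*

*Proof.* Both branches cover $[\log3,\ell_{\max}]$. By (2.11), their inverses are $x/2+O(1)$ and $\Lambda-x/2+O(1)$. So, for fixed $j$ and large $\Lambda$, the map $T^j$ has $2^j$ intervals of monotonicity $Z$, each of length $(1+o(1))2^{-j}\Lambda$.

Put $G=1/|(T^j)'|$. Invariance means that, almost everywhere,

$$p(x)=\sum_{T^jx'=x}p(x')G(x').\tag{2.17}$$

Lemma 2.9 gives $G\le C(2/3)^j$, and (2.11) gives $\operatorname{Var}_Z\log G\le Cj$.

Extend $p$ by zero and take its version of least variation, which is finite by (BV). Using $\sup_Zp\le\operatorname{Var}_Zp+|Z|^{-1}\int_Zp$, we obtain

$$\operatorname{Var}p\le\sum_Z\operatorname{Var}(pG\mathbf 1_Z)\le Cj(2/3)^j\big(\operatorname{Var}p+2^j/\Lambda\big).$$

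One sufficiently large $j$ yields $\operatorname{Var}p\le C/\Lambda$, and hence $p\le C/\Lambda$.

Now let $j$ be arbitrary but fixed, and let $x=\Lambda-y$ with $y$ in a compact subset of $(0,\infty)$. For large $\Lambda$, the point $x$ has one preimage $x_Z$ in each $Z$. For $0\le i<j$, the point $T^ix_Z$ is within $O(1)$ of an odd multiple of $2^{i-j}\Lambda$. So $\delta\to\infty$ at all these points, and $G(x_Z)=(1+o(1))2^{-j}$.

Also $p(x_Z)=|Z|^{-1}\int_Zp+O(\operatorname{Var}_Zp)$. Substituting in (2.17) gives

$$\Lambda p(x)=1+o(1)+O(2^{-j}).$$

Let $\Lambda\to\infty$ and then $j\to\infty$. ∎

*Proof of Theorem 2.8(b).* By (2.10), $-N^{-1}\log(\|x_N\|/\|x_0\|)$ is the orbit average of $\psi(\ell)=-\log(1-e^{\ell-\Lambda})$. This function is continuous on $[0,\ell_{\max}]$, which contains the orbit.

By Lemma 2.10, for almost every large $\Lambda$, each of $\underline r$ and $\overline r$ equals $\int\psi p$ for some invariant density $p$. Lemma 2.11 and dominated convergence give

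$$\Lambda\int\psi p=\int_0^\Lambda-\log(1-e^{-y})\,\Lambda p(\Lambda-y)\,dy\longrightarrow\sum_{j\ge1}\frac1{j^2}=\frac{\pi^2}6.$$

The change of variable $h=e^{-\Lambda}$ preserves null sets. ∎

## 3. Application in portfolio selection

As in [1], minimize the variance of $\sum_i x_iR_i$ subject to $\sum_ix_i=1$, after eliminating the last weight. We take $\lambda=0.01$, $t=0.3$ and $\vartheta\le\lambda^2/4$.

With two assets the problem is one-dimensional, with $h=2\operatorname{Var}(R_1-R_2)$. For the stocks UNVR and BBRI, Table 3 of [1] gives $h=0.00568$, so Assumption 2.7 holds after a translation. Recursion (2.10) gives the effective step lengths

$$c_0,\dots,c_4\approx1,\quad2.68,\quad9.84,\quad93.8,\quad2.38.$$

The first four steps multiply the error by about $0.432$. Steepest descent with the same search needs $148$ steps to do as well.

With three assets the problem is planar. Multiply the covariance matrix by $\varepsilon\to0$, which models a short holding period. Under the hypotheses of Corollary 2.6(b), the weights spiral towards the optimal portfolio at the rate

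$$\varepsilon\,\frac{1+t}{t^2}\big[\operatorname{Var}(R_1-R_3)+\operatorname{Var}(R_2-R_3)\big]+O(\varepsilon^2).$$

For these parameters, the hypotheses hold whenever the reduced Hessian has condition number in $(1,3597]$ and the initial error is not an eigenvector.

## 4. Conclusions

Sufficient descent and the trust region property say little about how HTT moves on a flat objective. In the limit of vanishing curvature, the sign of $\bar t-\lambda$ decides, for generic starting points, between the gradient flow and a flow at a constant angle to the gradient. Along an eigenvector with $\lambda^2\le h\ll1$, the switch between FR and DY produces a tent map. It lowers the asymptotic number of iterations per digit from order $1/h$ to order $h^{-1/3}$ at worst, and to order $\log(1/h)$ for almost every $h$.

The second result concerns an invariant line, on which an explicit secant step would be exact. It describes HTT and does not rank it against methods that estimate curvature. We have not treated Wolfe steps, the transition between the two regimes, or general starting points in dimension $n\ge2$ when the curvature exceeds $\lambda^2$.

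## References

1. A. B. Abubakar, P. Kumam, M. Malik, P. Chaipunya, A. H. Ibrahim, A hybrid FR-DY conjugate gradient algorithm for unconstrained optimization with application in portfolio selection, *AIMS Math.*, 6 (2021), 6506–6527.
2. A. R. Barron, *Logically smooth density estimation*, Ph.D. thesis, Stanford University, 1985.
3. R. Chan–Renous-Legoubin, C. W. Royer, A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression, *EURO J. Comput. Optim.*, 10 (2022), 100044.
4. X. Chen, K. Balasubramanian, P. Ghosal, B. Agrawalla, From stability to chaos: Analyzing gradient descent dynamics in quadratic regression, arXiv:2310.01687.
5. Y. H. Dai, Convergence of conjugate gradient methods with constant stepsizes, *Optim. Methods Softw.*, 26 (2011), 895–909.
6. S. Das Gupta, R. M. Freund, X. A. Sun, A. Taylor, Nonlinear conjugate gradient methods: Worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.
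7. N. Dobbs, On cusps and flat tops, *Ann. Inst. Fourier*, 64 (2014), 571–605; arXiv:0801.3815.
8. K. van den Doel, U. Ascher, The chaotic nature of faster gradient descent methods, *J. Sci. Comput.*, 51 (2012), 560–581.
9. L. Grippo, S. Lucidi, A globally convergent version of the Polak-Ribière conjugate gradient method, *Math. Program.*, 78 (1997), 375–391.
10. F. Hofbauer, An inequality for the Ljapunov exponent of an ergodic invariant measure for a piecewise monotonic map of the interval, in *Lyapunov Exponents*, Lecture Notes in Math. 1486, Springer, 1991, 227–231.
11. C. R. Hwang, S. Y. Hwang-Ma, S. J. Sheu, Accelerating Gaussian diffusions, *Ann. Appl. Probab.*, 3 (1993), 897–913.
12. G. Keller, *Equilibrium States in Ergodic Theory*, Cambridge University Press, 1998.
13. N. B. Kovachki, A. M. Stuart, Continuous time analysis of momentum methods, *J. Mach. Learn. Res.*, 22(17) (2021), 1–40.
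14. A. Lasota, J. A. Yorke, On the existence of invariant measures for piecewise monotonic transformations, *Trans. Amer. Math. Soc.*, 186 (1973), 481–488.
15. F. Ledrappier, Some properties of absolutely continuous invariant measures on an interval, *Ergodic Theory Dynam. Systems*, 1 (1981), 77–93.
16. M. J. D. Powell, Restart procedures for the conjugate gradient method, *Math. Program.*, 12 (1977), 241–254.
17. D. Schnellmann, Typical points for one-parameter families of piecewise expanding maps of the interval, *Discrete Contin. Dyn. Syst.*, 31 (2011), 877–911.
18. W. Su, S. Boyd, E. J. Candès, A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights, *J. Mach. Learn. Res.*, 17(153) (2016), 1–43.
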